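# The exact order of the symmetrization remainder for high dimensional dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the largest absolute coordinate $M$ of the mean of $n$ dependent vectors in $\mathbb R^p$ with its counterpart $M^*$ under Rademacher multipliers that are constant on blocks of length $b$. Symmetrization and desymmetrization hold with constant one, for every nondecreasing convex loss. The remainder involves no Kolmogorov distance and needs no lower bound on variances. For bounded data we determine the worst case of $\mathbb EM-\mathbb EM^*$ up to absolute constants, for every decay rate of physical dependence, every $b\le n/2$ and every $p$ with $\ln(2ep)\le n$. Under summable decay, it is negligible at the scale $\sqrt{\ln(2ep)/n}$ if and only if $b\to\infty$ and $\ln p=o(n)$. We also treat sub-exponential and mixing data, and deduce a Nemirovski-type moment bound.

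**Key words and phrases:** symmetrization, maximal inequality, physical dependence, mixing.

## 1 Introduction

Consider centered random vectors $x_1,\dots,x_n$ in $\mathbb R^p$, where $p$ may be far larger than $n$. Cut the time axis into $n/b$ consecutive blocks of length $b$. Draw independent Rademacher variables $\varepsilon_l$, independent of the data, and set $\eta_t=\varepsilon_l$ on block $l$. Put
$$
M:=\max_i\Big|\frac1n\sum_{t=1}^nx_{i,t}\Big|,\qquad M^*:=\max_i\Big|\frac1n\sum_{t=1}^n\eta_tx_{i,t}\Big|,\qquad N:=\ln(2ep).
$$
For every nondecreasing convex $\psi$ with $\psi(0)=0$, every $\tau\in(0,1)$ and every $q\ge1$, we prove
$$
\mathbb E\psi(M)\le(1-\tau)\,\mathbb E\psi\Big(\frac{M^*}{1-\tau}\Big)+\tau\,\mathbb E\psi\Big(\frac R\tau\Big),\qquad
\big|\,\|M\|_q-\|M^*\|_q\big|\le\|R\|_q. \tag{1}
$$
The variable $R$ is explicit, and $M$ and $M^*$ may be interchanged.

The remainder has the best possible order. Suppose $|x_{i,t}|\le1$ and physical dependence decays according to a sequence $\theta_k$, in the sense of Section 2.3. Then, with absolute constants,
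$$
\sup\big(\mathbb EM-\mathbb EM^*\big)\asymp\Big(\frac Nn\sum_{k<m}\min\Big\{\frac kb,1\Big\}\theta_k\Big)^{1/2}+\frac{mN}n,\qquad m:=\min\Big\{k\ge1:\theta_k\le\frac{kN}n\Big\}. \tag{2}
$$
Under geometric decay the order is $\sqrt{N/(nb)}+(N/n)\ln(en/N)$.

Symmetrization under independence is classical (van der Vaart and Wellner [1996, Section 2.3]). Kashlak [2016] replaces its factor two by an additive measure of asymmetry. Yu [1994] treats absolutely regular data through independent blocks.

The closest work is Hill [2025a]; see also Hill [2025b]. His main result, Proposition 2.2, has the leading term in (1) with $\tau=1/2$. Its remainder is a truncation error plus a multiple of $\rho_n+\rho_n^*$, the Kolmogorov distances of $\sqrt nM$ and $\sqrt nM^*$ from a Gaussian maximum. He leaves sharpness open.

Such distances are bounded for time series by Zhang and Cheng [2018] and Chang, Chen and Wu [2024]. Rates near $n^{-1/2}$ are now known for independent vectors with unrestricted covariance (Chernozhukov et al. [2026], Lopes and Masini [2026]); for physical dependence see the recent preprint [GA, 2026]. Better Kolmogorov bounds cannot give (2), however. Even for independent data, the distance need not vanish once $(\ln p)^3$ is of order $n$ (Koike [2021, Proposition 2.1]). Our remainder stays negligible throughout $\ln p=o(n)$, loses no logarithm, and has a matching lower bound.

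The proof compares expectations of shifted maxima. It uses the soft maximum in Lindeberg's method and in Gaussian interpolation, as in Chatterjee [2005a,b], and the log-concavity theorem of Prékopa [1973]. Log-concavity and optimization over the law of the maximizing index also appear in Zhao's convex order theorem, as presented by Bednorz and Martynek [2026]. Conditioning on separated groups of innovations is borrowed from Berkes, Liu and Wu [2014]. The comparison for independent summands is an auxiliary step, proved in full; our claims of novelty concern dependent data.

Section 2 treats finite range dependence, then general sequences, then the exact order and mixing. Section 3 gives the moment inequality. The longer proofs are in the appendix.

Throughout, $b$ divides $n$. $K$ and $c$ are positive absolute constants that may change between occurrences, and $K_\varrho$ may depend on $\varrho$. We write $\|\cdot\|_q$ for the $\mathcal L_q$ norm and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. The upper quantile function is $Q_X(u):=\inf\{z:\mathbb P(X>z)\le u\}$, and $L(u):=N+\ln(1/u)$.

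## 2 Symmetrization

For integrable vectors $X,Y$ in $\mathbb R^d$, write $X\preceq_\lambda Y$ if
$$
\mathbb E\max_k\,(a_k+X_k+\lambda\ln\mu_k)\le\mathbb E\max_k\,(a_k+Y_k) \tag{3}
$$
for all $a\in\mathbb R^d$ and all positive probability vectors $\mu$. Write $X\sim_\lambda Y$ if also $Y\preceq_\lambda X$.

Three properties are immediate. The relation is transitive, with the values of $\lambda$ adding. It survives the addition of one constant vector to both sides. If it holds conditionally on a $\sigma$-field, it holds unconditionally.

### 2.1 Dependence: finite range

A sequence has *range $m$* if there are independent random elements $\{\xi_s\}_{s\in\mathbb Z}$ such that its $t$-th term is a measurable function of $\xi_{t-m+1},\dots,\xi_t$.

**Proposition 2.1 (Comparison: Finite Range).** *Let $x_1,\dots,x_n$ be centered vectors of range $m$ with $|x_t|_\infty\le U$. Let $G$ be centered Gaussian with the covariance of $\sum_tx_t$. Then $\sum_tx_t\sim_{KmU}G$.*

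**Remark 2.1.** The bound depends on neither $n$ nor the covariance. It therefore applies to $\{\eta_tx_t\}$ for each fixed choice of signs. This is why long blocks carry no penalty below.

### 2.2 Dependence: general

Now let $\{x_t\}$ be any integrable sequence. Choose any centered sequence $\{\tilde x_t\}$ of range $m$ with $|\tilde x_t|_\infty\le U$, on an enlarged space if necessary, with the multipliers independent of both sequences. Define
$$
\Delta:=\Big|\frac1n\sum_t(x_t-\tilde x_t)\Big|_\infty,\qquad
\Delta^*:=\Big|\frac1n\sum_t\eta_t(x_t-\tilde x_t)\Big|_\infty,\qquad
\Gamma:=\max_{i,j}\frac1n\sum_{s\not\approx t}|\mathbb E\tilde x_{i,s}\tilde x_{j,t}|,
$$
where $s\not\approx t$ means that $s$ and $t$ lie in different blocks. The remainder is
$$
R(u):=Q_\Delta(u)+Q_{\Delta^*}(u)+K\Big\{\sqrt{\frac{\Gamma L(u)}n}+\frac{mUL(u)}n\Big\}. \tag{4}
$$
We regard $R$ as a random variable on $(0,1)$ with Lebesgue measure.

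**Theorem 2.2 (Symmetrization: General Dependence).** *For every nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$,*
$$
\mathbb E\psi(M)\le\int_0^1\psi\big(Q_{M^*}(u)+R(u)\big)\,du, \tag{5}
$$
*and the same holds with $M$ and $M^*$ interchanged. Hence (1) holds, its second part whenever the norms are finite, and*
$$
\|R\|_q\le\|\Delta\|_q+\|\Delta^*\|_q+K\Big\{\sqrt{\frac{\Gamma(N+q)}n}+\frac{mU(N+q)}n\Big\}. \tag{6}
$$

**Remark 2.2.** For data bounded by $U$, the integral defining the remainder in Hill [2025a, Proposition 2.1] evaluates to $\psi(U)(\rho_n+\rho_n^*)$. The further factor $n^{-q/2}$ displayed in his Remark 2.2 does not follow from that definition. For independent signs with $p=1$, atoms force $\rho_n\ge cn^{-1/2}$. With $\psi(x)=x$ that remainder is then of at least the order of $\mathbb EM$, whereas $\|R\|_1\le K/n$. We do not claim that (4) is smaller for every individual process.

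**Remark 2.3.** Suppose instead that the $\varepsilon_l$ are independent, with mean zero, variance one and $|\varepsilon_l|\le C$. Adjoin $\varepsilon_l$ to the innovation at the start of its block. Then $\{\eta_t\tilde x_t\}$ has range $\max\{m,b\}$. The proof, without conditioning on the multipliers, gives Theorem 2.2 with $mU$ replaced by $C\max\{m,b\}U$.

### 2.3 Dependence: exact order

Following Wu [2005], let $x_t=g_t(\xi_t,\xi_{t-1},\dots)$ with independent innovations $\xi_s$. Put
$$
x_t^{(k)}:=\mathbb E[x_t\mid\xi_{t-k+1},\dots,\xi_t],\qquad x_t^{(0)}:=0.
$$
For a nonincreasing sequence $\theta=\{\theta_k\}_{k\ge1}$ in $[0,1]$, let $\mathcal P(\theta)$ be the class of centered sequences of this form with
$$
|x_t|_\infty\le1,\qquad \mathbb E|x_t-x_t^{(k)}|_\infty\le2\theta_k\quad\text{for all }t,k.
$$
Stationarity is not required. Every centered sample bounded by one has such a representation for some $\theta$, by sequential sampling from its conditional laws. Define
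$$
m:=\min\{k\ge1:\theta_k\le kN/n\},\qquad V:=\sum_{k=1}^{m-1}\min\{k/b,1\}\theta_k,\qquad r:=\sqrt{NV/n}+mN/n.
$$

**Theorem 2.3 (Symmetrization: Exact Order).** *For every $\theta$, every $b\le n/2$ and every $p$ with $N\le n$,*
$$
cr\le\sup_{\mathcal P(\theta)}\big(\mathbb EM-\mathbb EM^*\big)\le\sup_{\mathcal P(\theta)}\big|\mathbb EM-\mathbb EM^*\big|\le Kr.
$$

**Remark 2.4.** The first term of $r$ is the covariance lost at block boundaries. The second comes from rare, skewed clusters of length $m$, and no choice of $b\le n/2$ removes it.

**Remark 2.5.** Fix a summable $\theta$ with $\theta_1>0$. Then $r=o(\sqrt{N/n})$ *if and only if* $b\to\infty$ and $N=o(n)$. For sufficiency, $k\theta_k\to0$ gives $m=o(\sqrt{n/N})$, and $V\to0$ by dominated convergence. For necessity, $r\ge N/n$ forces $N=o(n)$, and then eventually $V\ge\theta_1/b$.

**Example 1 (Decay rates).** With constants depending on $\varrho$ or $a$, the exact orders are as follows.

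| $\theta_k$ | order of $r$ |
|---|---|
| $\varrho^{k-1}$, $0<\varrho<1$ | $\sqrt{N/(nb)}+(N/n)\ln(en/N)$ |
| $k^{-a}$, $a>2$ | $\sqrt{N/(nb)}+(N/n)^{a/(1+a)}$ |
| $k^{-a}$, $1<a<2$ | $\sqrt{N/(nb^{a-1})}+(N/n)^{a/(1+a)}$ |
| $k^{-a}$, $0<a<1$ | $(N/n)^{a/(1+a)}$ |

Under geometric decay it suffices to control each coordinate separately, and we obtain all moments. The conditions are versions of the geometric moment contraction of Wu and Shao [2004].

**Corollary 2.4.** *Let $x_t$ be centered and of the above form, $0<\varrho<1$ and $N\le n$.*

*a. Suppose $|x_{i,t}|\le U$ and $\mathbb E|x_{i,t}-x_{i,t}^{(k)}|\le2U\varrho^{k-1}$ for all $i,t$ and $k\ge1$. Then (5) and (1) hold with*
$$
R(u)=K_\varrho U\Big\{\sqrt{\frac{L(u)}{nb}}+\frac{L(u)}n\ln\frac{en}N\Big\}.
$$

*b. Suppose $\|x_{i,t}-x_{i,t}^{(k)}\|_j\le Uj\varrho^k$ for all $i,t$, $j\ge1$ and $k\ge0$. Then, for $q\ge1$,*
$$
\big|\,\|M\|_q-\|M^*\|_q\big|\le K_\varrho U\Big\{\sqrt{\frac{N+q}{nb}}+\frac{N+q}n\ln^2\frac{en}N\Big\}.
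$$

**Remark 2.6.** By Theorem 2.3, part (a) has the optimal order for $q=1$ and $b\le n/2$. Part (b) allows unbounded sub-exponential data and retains the full range $\ln p=o(n)$.

### 2.4 Dependence: mixing

Let $\alpha(k)$ and $\beta(k)$ be the strong mixing and absolute regularity coefficients between $\sigma(x_s:s\le t)$ and $\sigma(x_s:s\ge t+k)$, maximized over $t$. Put $\chi(k):=\min\{\beta(k),p^2\alpha(k)\}$.

**Proposition 2.5 (Symmetrization: Mixing).** *If the $x_t$ are centered and $|x_t|_\infty\le1$, then for every integer $g\ge1$,*
$$
|\mathbb EM-\mathbb EM^*|\le K\Big\{\Big(\frac Nn\sum_{k=1}^{n-1}\min\Big\{\frac kb,1\Big\}\alpha(k)\Big)^{1/2}+\Big(\frac{gN}n\Big)^{2/3}+\chi(g)\Big\}.
$$

**Remark 2.7.** Let $b\to\infty$. Under geometric $\beta$-mixing, take $g$ of order $\ln(en/N)$. The bound is then $o(\sqrt{N/n})$ whenever $N=o(n)$. Under geometric $\alpha$-mixing, take $g$ of order $\ln(np)$, which gives the range $N=o(n^{1/5})$. We do not claim that Proposition 2.5 is sharp.

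## 3 Application: maximal moment inequality

Let $S_l(i)$ be the sum of $x_{i,t}$ over block $l$, and put $W:=\max_i\{n^{-1}\sum_lS_l(i)^2\}^{1/2}$. Given the data, Hoeffding's inequality and a union bound show that $M^*$ exceeds $W\sqrt{2\{\ln(2p)+v\}/n}$ with probability at most $e^{-v}$. A standard exponential variable has $\mathcal L_q$ norm at most $q$. Theorem 2.2 therefore yields the following version of the bound of Nemirovski [2000].

**Theorem 3.1.** *For every $q\ge1$,*
$$
\|M\|_q\le\sqrt{\frac{2\{\ln(2p)+q\}}n}\,\|W\|_q+\|R\|_q,
$$
*where $\|R\|_q$ satisfies (6). Under Corollary 2.4(a) or (b), with $q$, $U$ and $\varrho$ fixed, the remainder is $o(\sqrt{N/n})$ whenever $b\to\infty$ and $\ln p=o(n)$.*

### 3.1 Conclusion

Block symmetrization holds with constant one, and for bounded physically dependent data its worst case error in expectation is now known up to absolute constants. The extremal examples are heterogeneous in time. We have not determined the exact order over stationary sequences, or under a mixing condition alone.

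## A Appendix: omitted proofs

Let $F(w):=\ln\sum_ke^{w_k}$ and $\phi_k(w):=e^{w_k-F(w)}$. For every positive probability vector $\mu$,
$$
\max_kw_k\le F(w)\le\max_k\,(w_k-\ln\mu_k). \tag{A.1}
$$
Let $Z$ be centered Gaussian, possibly degenerate, and set $\Phi(w):=\mathbb EF(w+Z)$ and $\nu(w):=\nabla\Phi(w)$. Prékopa's theorem states that marginals of log-concave functions are log-concave. Each $\phi_k$ is log-concave, so $\nu_k(w)=\mathbb E\phi_k(w+Z)$ is log-concave.

Fix $v$. Write $\nu:=\nu(v)$, $H:=\nabla^2\Phi(v)$ and $\|x\|_\nu^2:=\sum_k\nu_kx_k^2$, and define
$$
(Ax)_k:=\frac{(Hx)_k}{\nu_k},\qquad I(x):=\|Ax\|_\nu^2,\qquad T(x):=\Phi(v+x)-\Phi(v)-\nu'x-\tfrac12x'Hx.
$$
Since $H=\mathbb E[\operatorname{diag}\phi-\phi\phi']$, the matrix $A$ is the identity minus a stochastic matrix. Also $H$ and $\operatorname{diag}\nu-H$ are positive semidefinite. Thus
$$
|Ax|_\infty\le2|x|_\infty,\qquad\|Ax\|_\nu\le\|x\|_\nu,\qquad0\le x'Hx\le\|x\|_\nu^2,\qquad\textstyle\sum_k(Hx)_k=0. \tag{A.2}
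$$

**Lemma A.1.** *If $|x|_\infty\le1/2$, then $|T(x)|\le|x|_\infty I(x)$. If $Y$ is centered Gaussian with variances at most $\epsilon^2\le1/16$, then $|\mathbb ET(Y)|\le K\epsilon\,\mathbb EI(Y)$.*

**Proof.** Put $E(z):=e^z-1-z$ and $D_k(x):=\nu_ke^{(Ax)_k}-\nu_k(v+x)$. The derivative of $\ln\nu_k$ at $v$ in direction $x$ is $(Ax)_k$, so log-concavity gives $D_k\ge0$. The $\nu_k(\cdot)$ sum to one, so (A.2) gives
$$
\sum_kD_k(x)=\sum_k\nu_kE((Ax)_k). \tag{A.3}
$$
Integrating the gradient,
$$
T(x)=\int_0^1\sum_kx_k\big\{\nu_kE(\tau(Ax)_k)-D_k(\tau x)\big\}\,d\tau. \tag{A.4}
$$
The first claim follows because $0\le E(z)\le z^2$ for $|z|\le1$.

For the second, let $s_k^2:=\mathbb E(AY)_k^2\le4\epsilon^2$. Hölder's inequality and $E(z)\le z^2e^{|z|}$ give $\mathbb E|Y_k|E(\tau(AY)_k)\le K\epsilon s_k^2$. It remains to bound $\mathbb E|Y_k|D_k(\tau Y)$, and we may assume $Y_k\not\equiv0$.

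Write $Y=\gamma h+Y^\perp$, where $\gamma=Y_k/\|Y_k\|_2$, $h$ is constant and $Y^\perp$ is independent of $\gamma$. The $N(0,1)$ density multiplied by $|z|$ is at most twice the $N(0,2)$ density. Hence
$$
\mathbb E|Y_k|D_k(\tau Y)\le2\epsilon\,\mathbb ED_k\big(\tau(\sqrt2\gamma h+Y^\perp)\big).
$$
The function $y\mapsto\nu_k(v+y)e^{-(Ay)_k}$ is log-concave, so its value at one of $y\pm z$ is at most its value at $y$. Therefore
$$
D_k(y+z)+D_k(y-z)\ge e^{-|(Az)_k|}D_k(y).
$$
Take for $z$ an independent copy of $\tau Y^\perp$. It is symmetric, and $\mathbb Ee^{-|(Az)_k|}\ge e^{-s_k}\ge1/2$. We obtain $\mathbb E|Y_k|D_k(\tau Y)\le8\epsilon\,\mathbb ED_k(\sqrt2\tau Y)$. By (A.3),
$$
\sum_k\mathbb ED_k(\sqrt2\tau Y)=\sum_k\nu_k(e^{\tau^2s_k^2}-1)\le2\,\mathbb EI(Y).
$$
Now use (A.4). $\mathcal{QED}$

**Lemma A.2.** *Let $X_1,\dots,X_J$ be adapted to a filtration $\{\mathcal F_j\}$, with $|X_j|_\infty\le B$. Put $\Sigma_j:=\mathbb EX_jX_j'$, let $G\sim N(0,\sum_j\Sigma_j)$, and set*
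$$
\delta:=\sum_j\mathbb E\Big\{\big|\mathbb E[X_j\mid\mathcal F_{j-1}]\big|_\infty+B^{-1}\big|\mathbb E[X_jX_j'\mid\mathcal F_{j-1}]-\Sigma_j\big|_\infty\Big\}.
$$
*Both inequalities defining $\sum_jX_j\sim_{KB}G$ hold once $K\delta$ is added to their right sides. For independent centered summands, $\delta=0$.*

**Proof.** Rescale so that $B=\epsilon$, a small absolute constant fixed below. For $s=\pm1$ define
$$
\Phi^s(w):=s\inf_\mu s\,\Phi\big(w-\tfrac s2\ln\mu\big),
$$
where $\mu$ runs over positive probability vectors. These functions are Lipschitz, and $\Phi^{-1}\le\Phi\le\Phi^{1}$.

*Step 1: one replacement.* Let $|X|_\infty\le\epsilon$, and let $Y\sim N(0,\Sigma)$ have variances at most $\epsilon^2$. Put $\Psi(w):=\mathbb E\Phi(w+Y)$ and $\delta_0:=|\mathbb EX|_\infty+|\mathbb EXX'-\Sigma|_\infty$. We claim that, for every $w$,
$$
s\,\mathbb E\Phi^s(w+X)\le s\Psi^s(w)+K\delta_0. \tag{A.5}
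$$

The infimum defining $\Psi^s(w)$ is attained at a positive $\mu$. For $s=1$ the objective diverges at the boundary. For $s=-1$ we maximize $\mathbb E\ln\sum_k\sqrt{\mu_k}e^{w_k+Z_k+Y_k}$, which is continuous on the closed simplex. Moving a small mass $t$ to an empty coordinate gains at least a multiple of $\sqrt t$ and loses $O(t)$.

Set $v:=w-\frac s2\ln\mu$, so that $\Psi^s(w)=\Psi(v)$. The first order condition gives $\mu=\nabla\Psi(v)=\mathbb E\nu(v+Y)$. Since $D_k\ge0$, we have $\mu_k\le\nu_ke^{2\epsilon^2}$. Apply Jensen's inequality to
$$
\phi_k(y+Y)=\phi_k(y)e^{Y_k}\Big/\sum_j\phi_j(y)e^{Y_j}
$$
to get $\mu_k\ge\nu_ke^{-\epsilon^2/2}$. Consequently $h_k:=(HX)_k/\mu_k=(1+O(\epsilon))(AX)_k$.

By (A.2), $\mu+HX$ is a positive probability vector when $\epsilon$ is small. Use it as a candidate in $\Phi^s(w+X)$:
$$
s\Phi^s(w+X)\le s\Phi(v+x),\qquad x:=X-\tfrac s2z,\qquad z_k:=\ln(1+h_k).
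$$
Here $z_k=h_k-\frac12(1+O(\epsilon))(AX)_k^2$. By (A.2), $|x|_\infty\le K\epsilon$ and $I(x)\le KI(X)$. Moreover,
$$
\nu'x=\nu'X-\tfrac s2\nu'h+\tfrac s4(1+O(\epsilon))I(X),
$$
$$
\tfrac12x'Hx=\tfrac12X'HX-\tfrac s2(1+O(\epsilon))I(X)+\tfrac18z'Hz,\qquad0\le z'Hz\le(1+O(\epsilon))I(X).
$$
Lemma A.1 now gives
$$
s\{\Phi(v+x)-\Phi(v)\}\le s\{\nu'X-\tfrac s2\nu'h+\tfrac12X'HX\}-(\tfrac18-K\epsilon)I(X).
$$
The linear and quadratic forms in $X$ on the right have coefficients whose absolute values sum to at most $K$. Replacing $X$ by $Y$ in their expectations thus costs at most $K\delta_0$. Also $\Psi(v)-\Phi(v)=\frac12\mathbb EY'HY+\mathbb ET(Y)$. The second part of Lemma A.1 yields
$$
s\{\mathbb E\Phi(v+x)-\Psi(v)\}\le-(\tfrac18-K\epsilon)\,\mathbb EI(Y)+K\delta_0.
$$
Choose $\epsilon$ so that $K\epsilon\le1/8$. This proves (A.5).

*Step 2: iteration.* Take independent $Y_j\sim N(0,\Sigma_j)$ and put $\Phi_j(w):=\mathbb EF(w+Y_{j+1}+\dots+Y_J)$. Apply (A.5) conditionally on $\mathcal F_{j-1}$, with $\Phi=\Phi_j$ and $w=a+X_1+\dots+X_{j-1}$. Summing over $j$, with $S:=\sum_jX_j$, gives
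$$
s\,\mathbb EF^s(a+S)\le s\Phi_0^s(a)+K\delta.
$$
By (A.1), for every positive probability vector $\mu$,
$$
\mathbb E\max_k(a+S)_k\le\mathbb E\max_k(a+G-\tfrac32\ln\mu)_k+K\delta,
$$
$$
\mathbb E\max_k(a+G+\tfrac12\ln\mu)_k\le\mathbb E\max_k(a+S-\ln\mu)_k+K\delta.
$$
Shift $a$ and undo the scaling. $\mathcal{QED}$

**Proof of Proposition 2.1.** Set $x_t=0$ outside $\{1,\dots,n\}$. Let $\zeta_j$ collect the innovations at times $(j-1)m<t\le jm$, and let $y_j$ be the sum of the $x_t$ over those times. Then $y_j$ is a function of $(\zeta_{j-1},\zeta_j)$. Define
$$
f_j:=\mathbb E[y_j+y_{j+1}\mid\zeta_j],\qquad d_j:=y_j-\mathbb E[y_j\mid\zeta_{j-1}]-\mathbb E[y_j\mid\zeta_j].
$$
Both are bounded by $3mU$, and $d_j$ has conditional mean zero given either $\zeta_{j-1}$ or $\zeta_j$. We have
$$
S:=\sum_tx_t=\sum_lf_{3l}+\sum_l(A_l+B_l+C_l),
$$
where
$$
A_l:=d_{3l+1}+f_{3l+1},\qquad B_l:=d_{3l+2},\qquad C_l:=f_{3l+2}+d_{3l+3}.
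$$

Condition on all the $\zeta_{3l}$. The triples $(A_l,B_l,C_l)$ are then independent and centered. Within a triple, $A_l$ depends only on $\zeta_{3l+1}$ and $C_l$ only on $\zeta_{3l+2}$. Hence the three vectors are conditionally uncorrelated.

Form $\bar S$ by replacing the $B_l$ with copies $\bar B_l$ that are independent of each other and of all innovations. Then $S$ and $\bar S$ have the same conditional mean and covariance. Apply Lemma A.2 to each, conditionally, to get $S\sim_{KmU}\bar S$.

Unconditionally,
$$
\bar S=\sum_l(C_{l-1}+f_{3l}+A_l)+\sum_l\bar B_l.
$$
The $l$-th bracket depends only on $(\zeta_{3l-1},\zeta_{3l},\zeta_{3l+1})$. Thus $\bar S$ is a sum of independent centered vectors bounded by $KmU$, and it has the covariance of $S$. Lemma A.2 gives $\bar S\sim_{KmU}G$. $\mathcal{QED}$

**Proof of Theorem 2.2.** For $x\in\mathbb R^p$ put $\hat x:=(0,x,-x)$, with coordinates $0,\dots,2p$, and let $\mathbf e:=(0,1,\dots,1)$.

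*Step 1: two Gaussian vectors.* Let $G,G_1$ be independent centered Gaussian vectors in $\mathbb R^p$ whose covariances differ entrywise by at most $D$. We claim that, for every $\kappa>0$,
$$
\hat G-(D/\kappa)\mathbf e\preceq_\kappa\hat G_1. \tag{A.6}
$$
Set $w_\tau:=a+\sqrt\tau\hat G+\sqrt{1-\tau}\hat G_1-\tau(D/\kappa)\mathbf e$. Gaussian integration by parts, with $\phi_0$ evaluated at $w_\tau/\kappa$, gives
$$
\frac d{d\tau}\,\mathbb E\,\kappa F(w_\tau/\kappa)\le\frac D{2\kappa}\mathbb E\big\{(1-\phi_0)+(1-\phi_0)^2\big\}-\frac D\kappa\mathbb E(1-\phi_0)\le0.
$$
Now (A.6) follows from (A.1).

Let $S:=\sum_t\tilde x_t$ and $S^*:=\sum_t\eta_t\tilde x_t$. For fixed signs, their covariances differ entrywise by at most $D:=2n\Gamma$. Apply Proposition 2.1 to both sums, use (A.6), and average over the signs. With $\Lambda:=KmU+\kappa$,
$$
\hat S-(D/\kappa)\mathbf e\preceq_\Lambda\hat S^*, \tag{A.7}
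$$
and likewise with the two sums interchanged.

*Step 2: quantiles.* For $u\in(0,1)$ define
$$
\mathcal A_u(X):=\frac1u\int_0^uQ_X=\min_{z\in\mathbb R}\big\{z+u^{-1}\mathbb E(X-z)_+\big\}.
$$
This functional is monotone and subadditive. In (A.7) take $a=(z,0,\dots,0)$, $\mu_0=1-u$ and $\mu_k=u/(2p)$ for $k\ge1$. Put $X:=|S|_\infty-D/\kappa-\Lambda\ln(2p/u)$ and $\omega:=-\Lambda\ln(1-u)$. Then (3) reads
$$
\mathbb E(X-z+\omega)_+\le\mathbb E(|S^*|_\infty-z)_++\omega.
$$
Hence $\mathcal A_u(X)\le\mathcal A_u(|S^*|_\infty)+\omega(1-u)/u$, and the last term is at most $\Lambda$. Optimizing over $\kappa$,
$$
\mathcal A_u(|S|_\infty)\le\mathcal A_u(|S^*|_\infty)+2\sqrt{DL(u)}+KmUL(u).
$$

We have $M\le|S|_\infty/n+\Delta$ and $|S^*|_\infty/n\le M^*+\Delta^*$. Since $L$ is decreasing, it follows that
$$
\int_0^uQ_M\le\int_0^u(Q_{M^*}+R)\qquad\text{for all }u.
$$
For nonincreasing $f$, $\int_0^1(f-z)_+=\sup_u\int_0^u(f-z)$. This proves (5) for $\psi(x)=(x-z)_+$, and positive mixtures and constants give all $\psi$. The reverse inequality has the same proof. Convexity and Minkowski's inequality give (1), and $\|L\|_q\le N+q$ gives (6). $\mathcal{QED}$

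**Proof of Theorem 2.3.**

*Upper bound.* Take $\tilde x_t=x_t^{(m)}$. Then $\mathbb E\Delta$ and $\mathbb E\Delta^*$ are at most $2\theta_m\le2mN/n$. For $k=t-s\in[1,m)$, the vector $x_t^{(k)}$ is independent of $\tilde x_s$, so
$$
|\mathbb E\tilde x_{i,s}\tilde x_{j,t}|\le\mathbb E|x_{j,t}^{(m)}-x_{j,t}^{(k)}|\le\mathbb E|x_{j,t}-x_{j,t}^{(k)}|\le2\theta_k. \tag{A.8}
$$
For $k\ge m$ the covariance vanishes. At most $n\min\{k/b,1\}$ pairs $s<t$ at lag $k$ lie in different blocks. Hence $\Gamma\le4V$, and Theorem 2.2 applies.

*Reduction for the lower bound.* Let $h:=\lfloor\log_2(2p)\rfloor\asymp N$. Take a scalar sequence $y_t$ and disjoint time sets $T_1,\dots,T_g$ with $g\le h$. Index $2^{g-1}\le p$ coordinates by $\sigma\in\{-1,1\}^g$ with $\sigma_1=1$. Set $x_{\sigma,t}:=\sigma_jy_t$ for $t\in T_j$, and set all other entries to zero. Then
$$
n(\mathbb EM-\mathbb EM^*)=\sum_{j=1}^g\Big\{\mathbb E\Big|\sum_{T_j}y_t\Big|-\mathbb E\Big|\sum_{T_j}\eta_ty_t\Big|\Big\}. \tag{A.9}
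$$
The vector sequence belongs to $\mathcal P(\theta)$ whenever the scalar one does.

Both constructions use time intervals called *cells*. The random variables attached to a cell are part of the innovation at its first time. We also use the fact that, if no block contains more than half of a set $T$, then
$$
\mathbb E\Big(\sum_{t\in T}\eta_t\Big)^2\le|T|^2/2. \tag{A.10}
$$

*The term $mN/n$.* Note that $m\le2n/N$. Put
$$
n':=b\lfloor n/(2b)\rfloor\ge n/3,\quad g:=\min\{h,n'\},\quad a:=\lfloor n'/g\rfloor,\quad\ell:=\min\{m,a\},\quad J:=\lfloor a/\ell\rfloor.
$$
Then $g\asymp N$, $\ell\asymp m$ and $J\asymp n/(Nm)$. Choose $gJ$ disjoint cells of length $\ell$ in $\{1,\dots,n'\}$. Each $T_j$ consists of $J$ of these cells and their translates by $n'$, so (A.10) applies to it.

Give all cells independent Bernoulli variables $\zeta$ with mean $\omega:=c\,mN/n$, and set $y_t:=\zeta-\omega$ on each cell. Choose $c\le1/2$ so small that $2J\omega\le1/10$.

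For $k\ge\ell$ we have $y_t^{(k)}=y_t$. For $1\le k<\ell$, the definition of $m$ gives $\theta_k\ge\theta_{m-1}>mN/(2n)\ge\omega$. Hence $\mathbb E|y_t-y_t^{(k)}|\le2\omega\le2\theta_k$, and the sequence is admissible.

The sum over $T_j$ is centered, and it equals $-\omega|T_j|$ with probability at least $9/10$. Its expected absolute value is therefore at least $1.8\,\omega|T_j|$. By (A.10),
$$
\mathbb E\Big|\sum_{T_j}\eta_ty_t\Big|\le(1+2^{-1/2})\,\omega|T_j|\le1.71\,\omega|T_j|.
$$
Since $\sum_j|T_j|\asymp n$, (A.9) gives $\mathbb EM-\mathbb EM^*\ge c\,mN/n$.

*The term $\sqrt{NV/n}$.* We may assume $nV\ge K_0Nm^2$ for a large absolute constant $K_0$, because otherwise the first construction suffices. Then $m\ge2$. Since $V\le\min\{m^2/b,m\}$, both $b$ and $m$ are at most $n/(K_0N)$.

Enumerate the set $\{2^j:j\ge1,\ 2^j\le b\}\cup\{2^jb:j\ge1\}$ as $2=\ell_1<\ell_2<\cdots$. Consecutive ratios lie in $[2,4]$. Let $J$ be the last index with $\ell_J\le m$. For $j\le J$ define the cells of level $j$ as follows.

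- If $\ell_j\le b$, they are the intervals of length $\ell_j$ centered in the consecutive disjoint pairs of blocks.
- If $\ell_j\ge2b$, they are the consecutive intervals of length $\ell_j$ starting from time one.

Any two cells are nested or disjoint, and each satisfies (A.10). Let $T_1,\dots,T_h$ be consecutive intervals whose common length is the largest multiple of $\max\{2b,\ell_J\}$ not exceeding $n/h$. For large $K_0$ this length is at least $n/(2h)$. Retain only the cells inside these intervals.

Put $a_j:=\theta_{\ell_j-1}$ for $j\le J$, and $a_{J+1}:=0$. Independently, make each cell of level $j$ *active* with probability $\omega_j:=(a_j-a_{j+1})/2$, and give it a Rademacher sign. Let $y_t$ be the sign of the largest active cell containing $t$, and zero if there is none. This sequence is centered and has range $m$.

Let $y_t'$ be defined in the same way using only cells of length at most $k$. It is a function of $\xi_{t-k+1},\dots,\xi_t$, so
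$$
\mathbb E|y_t-y_t^{(k)}|\le2\,\mathbb E|y_t-y_t'|\le4\sum_{j:\,\ell_j>k}\omega_j\le2\theta_k.
$$
The sequence is thus admissible.

Fix one of the intervals $T$, and let $S$ and $S^*$ be the plain and signed sums over it. Maximal active cells are disjoint and have independent signs. By (A.10), $\mathbb E(S^*)^2\le\mathbb ES^2/2$.

A cell of level $j$ is maximal active with probability at least $\omega_j/2$. Put $w_j:=\ell_j^2/\max\{\ell_j,2b\}$, so that $w_{j+1}\ge2w_j$. Counting cells and summing by parts,
$$
\mathbb ES^2\ge\frac{|T|}2\sum_{j\le J}\omega_jw_j\ge\frac{|T|}8\sum_{j\le J}a_jw_j\ge\frac{|T|V}{256}.
$$
The last step holds because the indices $\ell_j-1\le k<\ell_{j+1}-1$ contribute at most $32a_jw_j$ to $V$.

Apply Proposition 2.1 to $(y_t,-y_t)$, and conditionally on the multipliers to $\eta_t(y_t,-y_t)$. With Jensen's inequality this gives
$$
\mathbb E|S|-\mathbb E|S^*|\ge\sqrt{2/\pi}\,\big(\|S\|_2-\|S^*\|_2\big)-Km\ge c\sqrt{nV/N}-Km.
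$$
For large $K_0$ the last term is absorbed. By (A.9), $\mathbb EM-\mathbb EM^*\ge c\sqrt{NV/n}$. $\mathcal{QED}$

**Proof of Corollary 2.4.** Take $U=1$. Put $\gamma:=\ln(1/\varrho)$ and $m:=\lceil4\gamma^{-1}\ln(en/N)\rceil$, so that $n\varrho^{m/4}\le N$.

*Claim (a).* Take $\tilde x_t=x_t^{(m)}$. As in (A.8), $\Gamma\le K_\varrho/b$.

Fix $i$. For $k>m$, call the window $\{t-k+1,\dots,t\}$ *bad* if $|x_{i,t}^{(k)}-x_{i,t}^{(k-1)}|>\varrho^{k/2}$. By Markov's inequality this has probability at most $K_\varrho\varrho^{k/2}$. Disjoint windows give independent events.

Let $Z$ count the times $1\le t\le n$ at which some bad window ends. At every other time, martingale convergence gives $|x_{i,t}-\tilde x_{i,t}|\le K_\varrho\varrho^{m/2}$.

Choose one bad window for each of the $Z$ times. A minimal subcover of their union splits into two families of disjoint intervals. Hence some family of disjoint bad windows has total length at least $Z/2$. Summing over all finite disjoint families,
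$$
\mathbb Ee^{\gamma Z/8}\le\prod_{t=1}^n\prod_{k>m}\big(1+K_\varrho\varrho^{k/2}\varrho^{-k/4}\big)\le e^{K_\varrho N}.
$$
Thus $\sum_t|x_{i,t}-\tilde x_{i,t}|$ exceeds $K_\varrho(N+v)$ with probability at most $e^{-v}$. A union bound over $i$ shows that $Q_\Delta(u)$ and $Q_{\Delta^*}(u)$ are at most $K_\varrho L(u)/n$. Insert these bounds in (4).

*Claim (b).* Let $\mathcal C$ clip each coordinate at $\pm2e\ln(en/N)$, and take $\tilde x_t:=\mathcal C(x_t^{(m)})-\mathbb E\,\mathcal C(x_t^{(m)})$. The map $\mathcal C$ is 1-Lipschitz. The argument for (A.8), with the Cauchy–Schwarz inequality, gives $\Gamma\le K_\varrho/b$.

Suppose $w_t\ge0$ has range $k$ and $\mathbb Ee^{w_t/s}\le e^a$. Hölder's inequality over the residue classes modulo $k$ gives $\mathbb E\exp\{\sum_tw_t/(ks)\}\le e^{na/k}$. Hence
$$
\Big\|\sum_tw_t\Big\|_j\le nas+ksj\qquad(j\ge1).
$$
Recall that $\|w\|_j\le j$ for all $j\ge1$ implies $\mathbb Ee^{|w|/(2e)}\le2$. We apply the displayed bound to two kinds of terms:

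- $|x_{i,t}^{(k+1)}-x_{i,t}^{(k)}|$ for $k\ge m$, with range $k+1$, $s=2e\varrho^k$ and $a=1$;
- $|x_{i,t}^{(m)}-\mathcal C(x_{i,t}^{(m)})|$, with range $m$, $s=2e$ and $a=N/n$.

Summing, and including the centering term, gives $\|\sum_t|x_{i,t}-\tilde x_{i,t}|\,\|_j\le K_\varrho(N+mj)$. Take $j=N+q$, so that $p^{1/j}\le e$. Then $\|\Delta\|_q+\|\Delta^*\|_q\le K_\varrho m(N+q)/n$, and (6) completes the proof. $\mathcal{QED}$

**Proof of Proposition 2.5.** The claim is trivial if $gN\ge n$. Otherwise put $\ell:=\lceil(g^2n/N)^{1/3}\rceil\ge g$. Split the time axis into alternating long and short intervals of lengths $\ell$ and $g$, the last possibly incomplete. Fix the signs.

Let $X$ have at most $p^2$ entries, each bounded by $B$, and depend on observations at least $g$ steps after a past $\sigma$-field $\mathcal F$. The standard covariance inequalities give
$$
\mathbb E\big|\mathbb E[X\mid\mathcal F]-\mathbb EX\big|_\infty\le\min\{2B\beta(g),4p^2B\alpha(g)\}.
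$$
So Lemma A.2 applies with $\delta\le Kn\chi(g)$, both to the signed long sums and to the signed short sums. Use it for the vectors $(X_j,-X_j)$, with $a=0$ and $\mu$ uniform.

There are at most $n/\ell$ short sums. The expected maximum norm of their total is therefore at most $K\{g\sqrt{nN/\ell}+gN+n\chi(g)\}$. For the long sums it is within $K\{\ell N+n\chi(g)\}$ of $\mathbb E|G_\eta|_\infty$, where $G_\eta$ is centered Gaussian and its covariance is the sum of their covariances.

Since $|\mathbb Ex_{i,s}x_{j,t}|\le4\alpha(|t-s|)$, changing all signs to $+1$ changes this covariance entrywise by at most $D:=Kn\sum_{k<n}\min\{k/b,1\}\alpha(k)$. By (A.6) with $a=0$ and $\mu$ uniform, it changes $\mathbb E|G_\eta|_\infty$ by at most $K\sqrt{DN}$. Finally, $\ell N$ and $g\sqrt{nN/\ell}$ are both at most $Kn(gN/n)^{2/3}$. Average over the signs and divide by $n$. $\mathcal{QED}$

## References

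Bednorz, W., Martynek, R., 2026. Weak domination and convex order for Rademacher series. arXiv:2612.36381.

Berkes, I., Liu, W., Wu, W.B., 2014. Komlós–Major–Tusnády approximation under dependence. Ann. Probab. 42, 794–817.

Chang, J., Chen, X., Wu, M., 2024. Central limit theorems for high dimensional dependent data. Bernoulli 30, 712–742.

Chatterjee, S., 2005a. A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S., 2005b. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[GA, 2026] Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Hill, J.B., 2025a. Symmetrization for high dimensional dependent random variables. arXiv:2506.00547.

Hill, J.B., 2025b. $\mathcal L_q$-maximal inequality for high dimensional means under dependence. arXiv:2505.17800.

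Kashlak, A.B., 2016. Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry. arXiv:1610.08405.

Koike, Y., 2021. Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. Jpn. J. Stat. Data Sci. 4, 257–297.

Lopes, M.E., Masini, R., 2026. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nemirovski, A., 2000. Topics in non-parametric statistics. Lecture Notes in Math. 1738. Springer.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

van der Vaart, A., Wellner, J., 1996. Weak Convergence and Empirical Processes. Springer.

Wu, W.B., 2005. Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. 102, 14150–14154.

Wu, W.B., Shao, X., 2004. Limit theorems for iterated random functions. J. Appl. Probab. 41, 425–436.

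Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22, 94–116.

Zhang, X., Cheng, G., 2018. Gaussian approximation for high dimensional vector under physical dependence. Bernoulli 24, 2640–2675.
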